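# Sequence Form and Evolutionary Dynamics: The Smith Dynamic Needs Exponential Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal form of an extensive-form game is exponentially large, yet the normal-form replicator and logit dynamics can be run on the sequence form with polynomial resources. Gatti and Restelli (2016) asked whether every normal-form dynamic can be compressed in this way, and conjectured that the answer is negative. We prove a strong form of this conjecture, with no complexity assumption. In two-player perfect-recall games with one move of Nature, it is EXPSPACE-complete to decide which of two strict equilibria the Smith dynamic approaches from the uniform profile. This holds under the promise that the outcome survives persistent noise of a given, exponentially small size. For the logit and Brown–von Neumann–Nash dynamics, the same problem is in PSPACE. The lower bound covers every pairwise comparison dynamic whose switching rates are within a constant factor of a fixed positive integer power of the payoff gain. It applies even to simulations that add variables, change the time scale and make an error of 1/5. The proof turns a population into a rewritable memory with exponentially many bits.

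## Introduction

Evolutionary dynamics describe how boundedly rational populations revise their strategies (Sandholm 2010). They are usually defined on the normal form, which can be exponentially larger than the game tree. The sequence form (von Stengel 1996) has linear size and determines all payoffs, so one would like to run the dynamics there. This has been achieved for the replicator dynamic (Gatti, Panozzo, and Restelli 2013; Lanctot 2014), the logit dynamic (Gatti and Restelli 2016) and multiplicative weights (Farina et al. 2022).

Gatti and Restelli (2016, Question 9) asked whether such a compression, with polynomial time and space, always exists. They expected that it does not, and named the Smith and Brown–von Neumann–Nash (BNN) dynamics as likely exceptions. We know of no published lower bound for this question. The extensive-form BNN dynamic of Zhang and Stella (2026) acts at information sets and does not aim to reproduce the normal-form one.

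Two natural arguments leave the matter unsettled. One can exhibit strategies with the same sequence form and different velocities (Example 2), but this leaves room for auxiliary variables and for approximation. One can also show that long-run prediction is hard, but so it is for the replicator dynamic, which is Turing complete (Andrade, Frongillo, and Piliouras 2023) and has noncomputable basin probabilities (Hirota 2026).

Those hardness results store unbounded data in a few real variables, and persistent noise removes this resource (Asarin and Bouajjani 2001; Braverman, Schneider, and Rojas 2015). For efficiently computable Lipschitz systems with polynomially many variables, reachability that is robust to exponentially small noise is PSPACE-complete (Blanc and Bournez 2023; Blanc 2026; see also Papadimitriou and Vishnoi 2016). Thus PSPACE bounds what a compressed dynamic can compute robustly. We show that the Smith dynamic exceeds this bound.

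**Original contributions** All our results concern two-player perfect-recall games, with Nature allowed, and trajectories that start at or near the uniform profile.

- Predicting the noise-robust outcome of the Smith dynamic is EXPSPACE-complete. It requires a number of bits that is a fixed power of the number of plans. Up to the exponent, storing the whole normal form is therefore optimal.
- With the standard, unnormalized rates, the problem is EXPTIME-complete even when the outcome is settled by time 3. In general, convergence can take doubly exponential time.
- The lower bounds extend to all switching rates within a constant factor of a fixed positive integer power of the payoff gain, with 3 replaced by another constant. The space bound also holds for hybrids of the Smith dynamic with the replicator or logit dynamic.
- For logit and BNN the problem is in PSPACE. The two candidates of Gatti and Restelli thus provably differ in the space they need.

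Succinct descriptions often raise complexity by an exponential (Papadimitriou and Yannakakis 1986), but that principle does not apply directly. The payoff matrix of a game tree has polynomial rank, and the opponent sees only polynomially many linear statistics of a population. Our task is to address single plans through this narrow interface.

We borrow three ideas. Twin strategies affect pairwise comparison dynamics, as exploited by Hofbauer and Sandholm (2011). A clock can be built by passing mass around a cycle, as in chemical computing (Jiang, Riedel, and Parhi 2011). Bulk erasure, destructive reading and refreshing come from hardware memories.

## Game theoretical preliminaries

**Games and strategies** A game has two players with perfect recall and may contain moves of Nature. A *plan* specifies an action at each information set that the player's own earlier actions do not exclude. We write $P_1,P_2$ for the sets of plans and $|P|=|P_1|+|P_2|$. A mixed profile is $\pi=(\pi_1,\pi_2)$, and $\pi^\circ$ is the uniform one. The sequence-form strategy $x_1$ gives each sequence $q$ the total probability $x_1(q)$ of the plans containing it, and likewise for $x_2$. We denote the linear map $\pi\mapsto(x_1,x_2)$ by $\Phi$. The expected payoffs of plans against the current opponent are $u(p)$ for player 1 and $v(p)$ for player 2. The norm is $\ell_1$, and $[d]_+=\max(d,0)$.

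**Pairwise comparison dynamics** Player 1 switches from $p$ to $p'$ at rate $\rho(p,p')$:

$$\dot\pi_1(p)=\sum_{p'}\pi_1(p')\rho(p',p)-\pi_1(p)\sum_{p'}\rho(p,p'). \tag{1}$$

Player 2 does the same with her own rates. The Smith dynamic has $\rho(p,p')=[u(p')-u(p)]_+$ (Smith 1984). For integers $k,\Lambda\ge1$, the rates have *type* $(k,\Lambda)$ if

$$\Lambda^{-1}[u(p')-u(p)]_+^k\le\rho(p,p')\le\Lambda\,[u(p')-u(p)]_+^k, \tag{2}$$

and similarly for player 2.

A dynamic has *finite type* if its rates are Lipschitz in the profile and satisfy (2), with fixed $k$ and $\Lambda$, in all games whose plan payoffs lie in $[-1,3]$. This includes $\rho=\phi(u(p')-u(p))$ for any locally Lipschitz $\phi$ that vanishes on $(-\infty,0]$, is positive elsewhere, and is $\Theta(d^k)$ as $d\downarrow0$.

**Definition 1.** *A $\delta$-trajectory of a vector field $V$ is a locally absolutely continuous curve of mixed profiles $\pi(t)$, $t\ge0$, with $\|\pi(0)-\pi^\circ\|\le\delta$ and $\|\dot\pi-V(\pi)\|\le\delta$ almost everywhere. A $(k,\Lambda,\delta)$-trajectory is defined in the same way, with $V$ given by (1) for arbitrary measurable, time-dependent rates of type $(k,\Lambda)$. A trajectory is noiseless if $\dot\pi=V(\pi)$.*

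**Example 2.** *Nature chooses one of two information sets uniformly. Player 1 then names a bit and earns twice its value. The plans $00,01,10,11$ earn $0,1,1,2$. The uniform mixtures on $\{00,11\}$ and on $\{01,10\}$ have the same sequence form. Under the Smith dynamic, the probability that the first bit is 1 grows at rate $3/2$ in the former and $1/2$ in the latter.*

The Smith dynamic thus uses information that the sequence form discards. The following problem measures how much of it matters.

**Definition 3.** *An instance of* OUTCOME$(V)$ *consists of a game with rational data, two sequences $q_0,q_1$ of player 1, and a rational $\delta\in(0,1]$ in binary. It is promised that, for some $b$, every $\delta$-trajectory of $V$ has $x_1(q_{1-b},t)\le1/4$ for all $t$ and $x_1(q_b,t)\ge3/4$ for all large $t$. The task is to find $b$.*

We write $|\Gamma|$ for the length of the instance.

## Exponential-space computation by pairwise comparison

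We first state the result from which all our lower bounds follow.

**Theorem 4.** *Fix $k,\Lambda$ and a deterministic one-tape Turing machine that, on inputs of length $\ell$, uses at most $2^\ell$ cells and halts with output 0 or 1. From any sufficiently long input one can compute, in time polynomial in $\ell$, a number $\delta=2^{-\Theta(\ell)}$ and a game with the following properties.*

*The game has one move of Nature, sequences of length at most two, $|P|=2^{\Theta(\ell)}$, and plan payoffs in $[-1,3]$. It has strict Nash equilibria $(\top_0,\mathrm{stop}_0)$ and $(\top_1,\mathrm{stop}_1)$, whose plans are single actions. If the machine outputs $b^*$ after $S$ steps, then every $(k,\Lambda,\delta)$-trajectory satisfies:*

*(a) $\pi_1(\top_{1-b^*},t)\le1/4$ for all $t$;*

*(b) $\pi_1(\top_{b^*},t)\le1/4$ for $t\le S2^{-4\ell}$, and $\pi_1(\top_{b^*},t)\ge3/4$ for $t\ge S2^{-\ell}+2\Lambda$;*

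*(c) if it is noiseless, it converges to $(\top_{b^*},\mathrm{stop}_{b^*})$.*

Most of player 1's mass acts as a token that carries a short register around a cycle of program lines. A tiny remainder lies on the vertices of a cube and serves as memory. Player 2 adapts much faster, observes the token, and rewards its next position. She can also lower one vertex of the cube, whose mass then falls into a buffer that she can observe. Payoffs are affine on the cube, so our writing operation raises a whole face. Single bits are then written by emptying the unwanted vertices.

Throughout this section, asymptotic notation refers to $\ell\to\infty$. Constants depend only on $k$, $\Lambda$ and the machine, and never on the time or the trajectory.

### The program

A *program* acts on a register $r\in\{0,1\}^m$, with initial value $r_0$, and on one-bit cells indexed by $a\in\{0,1\}^n$, initially 0. Cell $a$ belongs to *bank* $a_1$. The register has disjoint fields for an address $\mathrm{ad}(r)\in\{0,1\}^n$, fill bits $f_0,f_1$, output bits $o_0,o_1$, and a data bit.

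There are $L$ lines, indexed modulo $L$. Step $i\ge1$ executes line $i$ and turns $r_{i-1}$ into $r_i$. A line sets each register bit to a constant, to an old bit, or to the NAND of two old bits. Three lines are special.

- The *fill line* $-4$ also sets to 1 all cells of each bank $b$ with $f_b(r_i)=1$.
- The *read line* $-2$ also reads cell $\mathrm{ad}(r_i)$ and resets it to 0.
- The *sense line* $-1$ sets the data bit to the value just read, instead of computing it by a gate.

**Lemma 5.** *One can compute in polynomial time a program with $n=\ell+O(1)$, $m=O(n)$ and $2n\le L=O(n)$ such that:*

*(a) every cell is read in any $M=2^{n+1}L$ consecutive steps;*

*(b) for some $i^*$ with $S\le i^*=O(SM)$, both output bits of $r_i$ are 0 for $i<i^*$, while $o_{b^*}(r_i)=1$ and $o_{1-b^*}(r_i)=0$ for $i\ge i^*$.*

*Proof.* Encode the configuration of the machine with end markers and $O(1)$ bits per symbol. Keep it in a circular queue made of a string of $2^{n-1}$ bits and a window of three symbols held by a finite automaton. The automaton makes laps over the string, replacing each bit it reads by a bit leaving the window. It performs a machine step when the head is in the middle of the window, which happens at least once every $O(1)$ laps. The first lap writes the initial configuration, shifting the input out of the register. After the machine halts, the automaton sets the output bit and keeps circling.

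In each lap the old string occupies one bank and the new string is written into the other. Call a pass through lines $1,\dots,L$ a round. The first round of a lap fills the new bank. Each position $p$ takes two rounds. The first reads position $p$ of the old bank. The second reads position $p$ of the new bank if the new bit is 0, and otherwise reads the old cell again; its result is ignored. A lap thus has $2^n$ rounds, and each cell is read in the same round of every second lap. This gives (a).

The update of the automaton, counter, stored input and designated fields between rounds is a circuit of size $O(n)$. We evaluate it in scratch bits, one gate per line, and copy all the results on line $-5$. Idle lines ensure $L\ge2n$. $\square$

### The game

**Lemma 6.** *Suppose each player's pure strategies are partitioned into blocks, each a cube of dimension at most $H$. Suppose that, on each pair of blocks, both payoffs are affine in either player's bits when the other's are fixed. Then this is the reduced normal form of a perfect-recall game with one move of Nature, sequences of length at most two, and $O(H^2)$ leaves per pair of blocks.*

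*Proof.* Nature draws $(\alpha,\beta)$ uniformly from $\{1,\dots,H\}^2$. Each player chooses a block without observing anything. Player 1 then learns $\alpha$ and names bit $p_\alpha$, if her block has such a bit. Player 2 learns $\beta$ and names $p'_\beta$ in the same way. A plan is exactly a block together with all its bits. The payoff
$$c_0+\sum c_\alpha p_\alpha+\sum c'_\beta p'_\beta+\sum c_{\alpha\beta}p_\alpha p'_\beta$$
is the expectation of the leaf payoff $c_0+Hc_\alpha p_\alpha+Hc'_\beta p'_\beta+H^2c_{\alpha\beta}p_\alpha p'_\beta$, with terms for missing bits omitted. $\square$

We use the constants $\theta=\frac12\,100^{-\Lambda^2}\le\frac1{200}$ and $K=800/\theta$, and the parameters

$$\epsilon=2^{-3n},\qquad \zeta=2^{-4n},\qquad \delta=\epsilon^2,\qquad \gamma=\epsilon^3,\qquad D=\epsilon^{-k-1}.$$

Let $N$ be the least power of two with $N\ge L2^mD+2^n+2$, and put

$$E=N(N/\epsilon^2)^k,\qquad F=E(E/\epsilon^5)^{k+1}.$$

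Some bits of a block are *idle*: they affect no payoff. A *class* $c$ is a set of plans that differ only in idle bits, and its *weight* $w_c$ is its cardinality. The blocks are as follows.

| Player | Block | Classes | Weight |
|---|---|---|---|
| 1 | line $j$, for each $j$ | $(j,r)$, $r\in\{0,1\}^m$ | $D$ |
| 1 | memory | cells $a\in\{0,1\}^n$ | 1 |
| 1 | buffer | $z$ | $E$ |
| 1 | two single actions | $\top_0,\top_1$ | 1 |
| 2 | line $j$, for each $j$ | commands $[j,s]$, $s\in\{0,1\}^m$ | $F$ |
| 2 | two single actions | $\mathrm{stop}_0,\mathrm{stop}_1$ | 1 |

All weights are powers of two with exponent $O(n)$. At most $N$ plans of player 1 lie outside the buffer. We write $y_c$ or $y(c)$ for player 1's mass on class $c$, and $y(J)$ for her mass on a set $J$ of classes.

**Payoffs of player 1** Let $\mathrm{dist}$ be the Hamming distance. Against the command $[j,s]$, the buffer and all lines other than $j$ earn 0, and

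$$u(j,r)=\epsilon\,(1-\mathrm{dist}(r,s)),\qquad u(\top_b)=3\,o_b(s),$$

$$u(a)=\begin{cases}\epsilon+f_{a_1}(s)&\text{if $j$ is the fill line,}\\ \epsilon\,(4\,\mathrm{dist}(a,\mathrm{ad}(s))-3)&\text{if $j$ is the read line,}\\ \epsilon&\text{otherwise.}\end{cases}$$

Against $\mathrm{stop}_b$, the plan $\top_b$ earns 3 and every other plan earns 0.

**Payoffs of player 2** In this paragraph the buffer counts as an extra class of line 0 with register content $r_0$; this will start the computation. Let $X_j$ be the mass of line $j$ under this convention.

For line $j$ and register position $\alpha$, let $\psi_{j\alpha}(r)$ be $\pm1$, $2r_\beta-1$ or $3-2r_\beta-2r_{\beta'}$, according to whether the line assigns a constant, a copy or a NAND. Then $1\le|\psi_{j\alpha}|\le3$, and $\psi_{j\alpha}$ is positive exactly when the assigned value is 1. The *vote* $\nu_{j\alpha}$ is the sum, over the classes of line $j-1$, of the mass of the class times $\psi_{j\alpha}$ of its content. There are two modifications:

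- for the data bit on the sense line, the vote is $y_z-\zeta$ instead;
- for the output bit $o_b$, on every line, we add $K(y(\top_b)-y(\top_{1-b}))$.

With $B_j=(1+\theta/2)X_{j-1}+X_j$, the payoffs are

$$v[j,s]=B_j+\epsilon\sum_\alpha s_\alpha\nu_{j\alpha},\qquad v(\mathrm{stop}_b)=y(\top_b)-y(\top_{1-b}).$$

In particular $v[j,s]=B_j+o(1)$.

All payoffs lie in $[-1,3]$ and satisfy the hypothesis of Lemma 6. Against $\top_b$, the plan $\mathrm{stop}_b$ earns 1 and every command earns $o(1)$, so $(\top_b,\mathrm{stop}_b)$ is a strict equilibrium. This proves the structural claims of Theorem 4. We now fix a $(k,\Lambda,\delta)$-trajectory. At time 0, player 1's mass outside the buffer is at most $N/E+\delta=O(\epsilon^2)$.

### Separation of time scales

Let $v^*$ be the largest payoff of a command. Taking $s=0$ shows that $v^*\ge0$. A class of player 2 is *admissible* if it earns at least $v^*-\gamma$. Let $\hat\pi_2$ be obtained from $\pi_2$ by moving all inadmissible mass to the first best command. Let $\hat u_c$ be the payoff of class $c$ against $\hat\pi_2$, and call $h_c=[\hat u_c]_+$ its *height*.

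**Lemma 7.** *There are measurable $\omega_{cc'}(t)\in[1/\Lambda,\Lambda]$ such that $\dot y$ is the sum of:*

- *a regular flow from each $c$ to each $c'$, at rate $y_cw_{c'}\omega_{cc'}[h_{c'}-h_c]_+^k$;*
- *a spill from each $c$ to $z$, at rate $y_cE\omega_{cz}[-\hat u_c]_+^k$;*
- *an error $e(t)$.*

*On every interval $I$ of length at most 1,*

$$\int_I\|e\|=O(\epsilon^2),\qquad \int_I\sum_cy_c[-\hat u_c]_+=O(\epsilon^2/N). \tag{3}$$

*Proof.* Summing (1) over classes gives flows $y_cw_{c'}\omega_{cc'}[u(c')-u(c)]_+^k$, with $\omega_{cc'}\in[1/\Lambda,\Lambda]$ by (2), plus noise. In particular $\|\dot y\|=O(E)$.

Put $g_p=[v^*-v(p)]_+$ and $R=\sum_p\pi_2(p)g_p$. Each $g_p$ changes at speed $O(E)$. No switch of player 2 increases $g$, and the $F$ plans of a best command attract mass from $p$ at total rate at least $\pi_2(p)Fg_p^k/\Lambda$. By Jensen's inequality,

$$\dot R\le O(E)-\frac F\Lambda\sum_p\pi_2(p)g_p^{k+1}\le O(E)-\frac F\Lambda R^{k+1}.$$

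Since $R$ is bounded, $\int_IR^{k+1}=O(E/F)$, and Hölder's inequality gives $\int_IR=O(\epsilon^5/E)$. The inadmissible mass is at most $R/\gamma$, so $\int_I\max_c|u(c)-\hat u_c|=O(\epsilon^2/E)$. Replacing $u$ by $\hat u$ in the flows, while keeping $\omega$, therefore causes an error with integral $O(\epsilon^2)$.

After this replacement the flows into $z$ are exactly the spills, because $\hat u_z=0$. The flow out of $z$ is $O(N)$, so the total spill on $I$ is $O(N)$. Hence $\int_I\sum_cy_c[-\hat u_c]_+^k=O(N/E)$, and Hölder's inequality gives the second bound in (3).

Finally, $[\hat u_{c'}-\hat u_c]_+$ and $[h_{c'}-h_c]_+$ differ by at most $[-\hat u_c]_+$. We replace the former by the latter in all flows to classes $c'\ne z$. These classes have total weight at most $N$, so the second bound in (3) shows that the new error has integral $O(\epsilon^2)$. $\square$

Put $A(t)=\sum_cw_ch_c^k$. We will use four immediate properties.

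- **(P1)** A class with $\hat u_c\le0$ receives no regular flow, and regular flow leaves it at rate at least $y_cA/\Lambda$.
- **(P2)** Regular flow leaves any class at rate at most $\Lambda Ay_c$.
- **(P3)** Only classes with $\hat u_c<0$ spill. In particular, $z,\top_0,\top_1$ never do.
- **(P4)** A class of weight 1 receives regular flow at rate at most $\Lambda h_c^k$.

### The clock

The *control classes* $\mathcal C$ are player 1's line classes and the buffer. For $i\ge1$, let $\sigma_i=(i\bmod L,r_i)$ and $\kappa_i=[i\bmod L,r_i]$ be the class and the command corresponding to step $i$. Let $\sigma_0=z$.

Put $t_0=0$, and let $t_i$ be the first time from $t_{i-1}$ on at which $y(\sigma_{i-1})\le\theta$, or $\infty$ if there is none. *Phase $i$* is the interval $[t_{i-1},t_i)$. A time is *correct* if it lies in some phase $i$ and both of the following hold:

- every admissible class is $\kappa_{i-1}$ or $\kappa_i$ (only $\kappa_1$ if $i=1$);
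- the mass outside $\mathcal C$ is less than $\theta/100$.

Let $\tau\le\infty$ be the infimum of the times that are not correct. We first derive estimates up to $\tau$, and then show that only the second condition can fail. Phase $i$ is *completed* if $t_i$ is finite and $t_i\le\tau$.

At a correct time in phase $i$, let $\lambda$ be the probability of $\kappa_i$ under $\hat\pi_2$. Then

$$\hat u(\sigma_i)=\lambda\epsilon,\qquad \hat u(\sigma_{i-1})=(1-\lambda)\epsilon.$$

Every other control class has $\hat u\le0$, with equality for the buffer and outside lines $i-1$ and $i$. Since $D\epsilon^k=1/\epsilon$,

$$A=(\lambda^k+(1-\lambda)^k)/\epsilon+O(2^n)=\Theta(1/\epsilon). \tag{4}$$

Write $J_i=\mathcal C\setminus\{\sigma_{i-1},\sigma_i\}$ and $J_i'=J_i\setminus\{\sigma_{i-2}\}$, with $J_1'=J_1$.

**Lemma 8.** *Suppose $i=1$ or phase $i-1$ is completed.*

*(a) The interval $[t_{i-1},\min(t_i,\tau)]$ has length $O(\epsilon)$.*

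*(b) On this interval $y(J_i)\le1.04\,\theta$ and $y(J_i')\le\theta/20$. Moreover, a command of line $i-1$ is admissible only if $X_{i-2}\ge0.45\,\theta$.*

*(c) If phase $i$ is completed, then $y(J_i)\le\theta/40$ at $t_i$, and $\exp(-\int A/\Lambda)\le1/100$ over the phase. The set $G_i$ of times in the phase with $\lambda>1/2$ has measure $\Omega(\epsilon)$.*

*Proof.* We use induction on $i$. At $t_{i-1}$ we have

$$y(J_i')\le\theta/40,\qquad y(J_i)\le1.025\,\theta,\qquad y(\sigma_{i-1})\ge0.99.$$

For $i=1$ this is the initial condition. For $i>1$ it follows from (c) for phase $i-1$, from $J_i'\subseteq J_{i-1}$, and from $y(\sigma_{i-2})\le\theta$.

Consider for now only the times of the interval within $\sqrt\epsilon$ of $t_{i-1}$. By (P4), the cells receive $O(2^n\sqrt\epsilon)=o(1)$ in this time. They therefore spill at most $\theta/100+o(1)$ in total. Let $J$ be $J_i$ or $J_i'$. It receives no regular flow, and any spill entering it from outside comes from cells, because $\sigma_{i-2},\sigma_{i-1},\sigma_i$ do not spill. By (P1) and (3), for $t'\le t$,

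$$y(J,t)\le y(J,t')\exp\Big(-\int_{t'}^tA/\Lambda\Big)+\theta/100+o(1). \tag{5}$$

This gives the two mass bounds in (b). It follows that $X_{i-1}+X_i\ge0.99$, and so

$$B_i-B_{i-1}=\tfrac\theta2X_{i-1}+X_i-(1+\tfrac\theta2)X_{i-2}\ge0.49\,\theta-1.01X_{i-2}.$$

If $X_{i-2}<0.45\,\theta$, the right side exceeds a positive constant. This proves the rest of (b).

By (4) and (5), after time $O(\epsilon)$ we have $X_{i-2}\le y(J_i)\le\theta/40$, and hence $\lambda=1$. From then on $\hat u(\sigma_{i-1})=0$, so (5) also holds for $J=J_i\cup\{\sigma_{i-1}\}$. After a further time $O(\epsilon)$, the mass of this set would be below $\theta$. This proves (a), and shows that the restriction to time $\sqrt\epsilon$ excluded nothing.

Suppose the phase is completed. By (P2) and (P3), $\theta\ge0.99\exp(-\Lambda\int A)-o(1)$. Thus

$$\exp\Big(-\int A/\Lambda\Big)\le(2\theta)^{1/\Lambda^2}=1/100.$$

Now (5) gives $y(J_i,t_i)\le0.02025\,\theta+o(1)\le\theta/40$.

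When $\lambda\le1/2$, no control class is higher than $\sigma_{i-1}$. At those times it loses mass at rate $O(2^n)$, hence $o(1)$ in total. Over the whole phase it loses at least $0.98$, at rate $O(1/\epsilon)$. So $G_i$ has measure $\Omega(\epsilon)$. $\square$

Completed phases therefore last $\Theta(\epsilon)$, and every finite $t\le\tau$ lies in a phase.

### The memory

**Lemma 9.** *The following hold at all finite times $t\le\tau$.*

*(a) The cells have total mass $o(1)$.*

*(b) If step $i$ is a read and $t$ lies in phase $i+1$ or $i+2$, then $y_z=\Omega(\epsilon)$ if the value read is 1, and $y_z=o(\zeta)$ if it is 0.*

*Proof.* Before $\tau$, the command $\kappa_i$ is used by $\hat\pi_2$ only in phases $i$ and $i+1$. Fill commands are thus used in phases $-4,-3$ and read commands in phases $-2,-1$, modulo $L$. A cell has $\hat u_a\ge\epsilon$ unless a command that reads it is in use. It has $\hat u_a\le4n\epsilon$ unless a command that fills its bank is in use.

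Any $M+L$ consecutive phases last $O(M\epsilon)<1$, so their total error is $O(\epsilon^2)$. By (P4), during such a stretch a cell receives $O(M\epsilon)$. If no command filling its bank is in use, it receives only

$$O(Mn\epsilon^2)=O(n^22^{-5n})=o(\zeta). \tag{6}$$

*Emptying a cell.* Suppose step $i$ reads $a$ and phase $i$ is completed. On $G_i$ we have $\hat u_a=(1-4\lambda)\epsilon\le-\epsilon$. By (3), $\int_{G_i}y_a=O(\epsilon/N)$. Since $G_i$ has measure $\Omega(\epsilon)$, at some time in the phase $y_a=O(1/N)=O(\epsilon^2)$. Call this time a *reset* of $a$, and count time 0 as a reset too.

By Lemma 5(a), every $t\le\tau$ is within $M+1$ phases after a reset of $a$. Hence $y_a=O(M\epsilon)$, and the cells have total mass $O(2^nM\epsilon)=O(n2^{-n})$. This proves (a).

*Reading a 1.* Suppose step $i$ finds 1 in cell $a$. Some step $i'$ with $i-M<i'<i$ filled its bank, and no step in between read $a$. On $G_{i'}$ we have $h_a\ge\epsilon+1/2$. The control classes have height at most $\epsilon$ and mass at least $0.99$. The cell therefore receives $\Omega(\epsilon)$ during phase $i'$.

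From $t_{i'-1}$ to $t_{i-1}$ we have $\hat u_a\ge\epsilon$. The cell then loses mass only to classes outside $\mathcal C$, at rate $O(2^n)y_a$. It retains a fraction $\exp(-O(2^nM\epsilon))=1-o(1)$, so $y_a(t_{i-1})=\Omega(\epsilon)$.

In phases $i$ to $i+2$ we have $\int A=O(1)$. Spill from $a$ goes to $z$, and $z$ does not spill. By (P2), $y_a+y_z=\Omega(\epsilon)$ throughout these phases. After the reset in phase $i$, (6) gives $y_a=o(\zeta)$ until the end of phase $i+2$. Since $\zeta=o(\epsilon)$, we obtain $y_z=\Omega(\epsilon)$ in phases $i+1$ and $i+2$.

*Reading a 0.* We first bound the spill from the lines, here not counting $z$ as part of line 0. Line $j$ has payoff 0 except in phases $i'$ and $i'+1$ with $i'\equiv j$ and $i'\ge1$. At the start of such a phase $i'$, it has had payoff 0 either since time 0 or for $L-2$ completed phases. By (P1) and Lemma 8(c), its mass is then at most $100^{2-L}+O(\epsilon^2)=O(\epsilon^2)$. In phases $i'$ and $i'+1$, its classes other than $\sigma_{i'}$ receive no flow, and $\sigma_{i'}$ does not spill. The lines therefore spill $O(\epsilon^2)$ per phase.

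Now suppose step $i$ finds 0 in cell $a$. No command filling its bank is used between the reset at the previous read (or time 0) and the end of phase $i+2$. By (6), the cell spills $o(\zeta)$ in that time. No other cell spills in phases $i$ to $i+2$, and no cell spills in the $L-3$ phases before phase $i$. Applying (P1) and Lemma 8(c) to the buffer over all these phases gives, in phases $i+1$ and $i+2$,

$$y_z\le100^{3-L}+O(L\epsilon^2)+o(\zeta)=o(\zeta).\qquad\square$$

### Correctness and convergence

**Lemma 10.** *Up to time $\tau$ we have $y(\top_{1-b^*})=o(1)$, and up to time $\min(\tau,t_{i^*})$ we have $y(\top_{b^*})=o(1)$. If $\tau$ is finite, the mass outside $\mathcal C$ at time $\tau$ is $\theta/100$.*

*Proof.* While the commands in use have $o_b=0$, the class $\top_b$ has payoff 0. By (P1), (3) and (4), its mass stays $O(\epsilon^2)$. This applies to $\top_{1-b^*}$ up to $\tau$, and to $\top_{b^*}$ before phase $i^*$. During phase $i^*$ the latter gains $O(\epsilon)$, by (P4).

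Suppose that $\tau$ lies in phase $i$ and that the mass outside $\mathcal C$ at $\tau$ is less than $\theta/100$. We determine the admissible classes at $\tau$, using Lemma 8(b) and $y(\sigma_{i-1})\ge\theta$.

We have $B_i\ge0.99$. For $j\notin\{i-1,i,i+1\}$ we have $B_j\le2\theta$, and the stop actions earn at most $\theta/100$. Also,

$$B_i-B_{i+1}=(1+\tfrac\theta2)X_{i-1}-\tfrac\theta2X_i-X_{i+1}\ge\theta-\tfrac\theta2-\tfrac\theta{20}.$$

So only commands of lines $i-1$ and $i$ can be admissible. For $i=1$, line 0 is excluded because $X_{-1}\le\theta/20$.

Let $[i',s]$ be admissible, with $i'\in\{i-1,i\}$. Then $y(\sigma_{i'-1})\ge0.4\,\theta$; for $i'=i-1$ this follows from $X_{i-2}\ge0.45\,\theta$. The remaining classes of line $i'-1$ lie in $J_i'$. Each unmodified vote therefore has the sign prescribed by $r_{i'}$, and magnitude at least $0.4\,\theta-3\theta/20=\theta/4$.

The term added to an output vote is $o(1)$ if $i\le i^*$. If $i>i^*$, it has the prescribed sign up to $o(1)$. On the sense line, Lemma 9(b) shows that the data vote has the prescribed sign and magnitude at least $\zeta/2$.

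Correcting a wrong bit of $s$ would thus gain at least $\epsilon\zeta/2>\gamma$. Hence $s=r_{i'}$, and $\tau$ is correct. Inadmissibility and the bound on the mass outside $\mathcal C$ are open conditions, and phases are open on the right. All times shortly after $\tau$ are therefore correct as well, which contradicts the definition of $\tau$. $\square$

*Proof of Theorem 4.* Suppose that, at some time, every admissible class is $\mathrm{stop}_{b^*}$ or a command with $o_{b^*}=1$ and $o_{1-b^*}=0$. Then $\top_{b^*}$ has height 3, all other heights are at most 2, and $\top_{1-b^*}$ has height 0. Lemma 7 gives

$$\dot y(\top_{b^*})\ge\frac{1-y(\top_{b^*})}\Lambda-\|e\|,\qquad \dot y(\top_{1-b^*})\le-\frac{y(\top_{1-b^*})}\Lambda+\|e\|. \tag{7}$$

When (7) is integrated over an interval of any length, the errors are exponentially discounted. By (3), they contribute $O(\epsilon^2)$.

By Lemmas 9(a) and 10, the mass outside $\mathcal C$ is $o(1)$ up to $\min(\tau,t_{i^*})$, so $\tau>t_{i^*}$. Thus (7) holds on $[t_{i^*},\tau)$, which forces $\tau$ to be finite. Put $\Delta=y(\top_{b^*})-y(\top_{1-b^*})$. The same two lemmas give $\Delta(\tau)=\theta/100-o(1)$.

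Whenever $\Delta\ge\theta/200$, we have $K\Delta\ge4$. On every line, the vote for $o_{b^*}$ is then at least 1 and the vote for $o_{1-b^*}$ is at most $-1$. Also $\mathrm{stop}_{1-b^*}$ is inadmissible, since it earns $-\Delta$ and $v^*\ge0$. So (7) holds, and it keeps $\Delta\ge\theta/100-o(1)$. Consequently (7) holds at almost all times after $t_{i^*}$. We conclude that $y(\top_{1-b^*})=o(1)$ always, and that

$$y(\top_{b^*},t)\ge1-e^{-(t-t_{i^*})/\Lambda}-o(1)\qquad(t\ge t_{i^*}).$$

Since $t_{i^*}=\Theta(\epsilon i^*)$, Lemma 5(b) gives $S2^{-4\ell}\le t_{i^*}\le S2^{-\ell}$. Together with Lemma 10, this proves (a) and (b).

Eventually $y(\top_{b^*})\ge0.9$. Then $\mathrm{stop}_{b^*}$ beats every other plan of player 2 by at least $1/2$, so without noise its probability tends to 1. In turn, $\top_{b^*}$ eventually beats every other plan of player 1 by at least 1, and its probability tends to 1. This proves (c). $\square$

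## Limits of compression

### Pairwise comparison dynamics

**Theorem 11.** *Let $V$ be a pairwise comparison dynamic of finite type $(k,\Lambda)$.*

*(a)* OUTCOME$(V)$ *is EXPSPACE-hard. For some $c>0$, it cannot be solved in space $|P|^c\,\mathrm{poly}(|\Gamma|)$.*

*(b) It is EXPTIME-hard if the promise $x_1(q_b,t)\ge3/4$ is required for all $t\ge2\Lambda+1$.*

*(c) For the Smith dynamic it can be solved in space $|P|\,\mathrm{poly}(|\Gamma|)$, and in exponential time under the promise in (b). The two problems are thus EXPSPACE-complete and EXPTIME-complete.*

*Proof.* By padding, some EXPSPACE-complete language is decided by a one-tape machine in space $2^\ell$. Likewise, some EXPTIME-complete language is decided by one in time $2^\ell$ on long inputs. Theorem 4 with $q_b=\top_b$ gives both hardness claims.

By the space hierarchy theorem (Stearns, Hartmanis, and Lewis 1965), some language decidable in space $2^\ell$ is not decidable in space $O(2^{\ell/2})$. Theorem 4 maps it to games with $|P|\le2^{C_0\ell}$ for a constant $C_0$. Take $c=1/(3C_0)$.

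For (c), one can compute $C=2^{\mathrm{poly}(|\Gamma|)}$ such that

$$\|V\|\le C,\qquad V\text{ is }C\text{-Lipschitz},\qquad \pi+\xi V(\pi)\text{ is a profile for }0\le\xi\le1/C. \tag{8}$$

Run Euler's method from $\pi^\circ$ with step $\xi=\delta/(4C^2)$. Round each iterate, within distance $\xi\delta/2$, to a profile whose entries have polynomially many bits. On each segment of the resulting polygon, the velocity differs from $V$ by at most $\delta/2+C\xi(C+1)\le\delta$. The polygon is therefore a $\delta$-trajectory. Output the first $b$ for which $x_1(q_b)>1/2$. Under the promise in (b), this takes exponentially many steps. $\square$

A sequence-form equivalent of a dynamic would allow at least the following weak kind of simulation. An algorithm *tracks* $V$ if, given a game, it prints an endless list of vectors $\tilde x^1,\tilde x^2,\dots$ with $\|\tilde x^j-x_1(s_j)\|_\infty\le1/5$ for some times $s_j\to\infty$. Here $x_1$ follows the noiseless trajectory from $\pi^\circ$. The algorithm may use any variables and any amount of time, and it need not know the $s_j$.

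**Corollary 12.** *For every pairwise comparison dynamic of finite type there is $c>0$ such that no deterministic algorithm tracks it with $|P|^c\,\mathrm{poly}(|\Gamma|)$ bits of working space. In particular, polynomial space does not suffice.*

*Proof.* On the games of Theorem 4, wait until the printed value of $\top_0$ or $\top_1$ exceeds $1/2$. This identifies $b^*$, and the argument for Theorem 11(a) applies. $\square$

This answers Question 9 of Gatti and Restelli in the negative. The bound counts bits, so it also applies to systems with few real variables and very high precision.

Applying Theorem 4 to a binary counter, with $S\ge2^{2^{\ell-1}}$, gives the following.

**Corollary 13.** *For every pairwise comparison dynamic of finite type there are games of size $\mathrm{poly}(\ell)$ in which the trajectory from $\pi^\circ$ converges to a strict equilibrium, but gives player 1's equilibrium plan probability at most $1/4$ until time $2^{2^{\ell-1}-4\ell}$.*

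Gatti and Restelli also considered convex combinations of dynamics. Any fixed share of the Smith dynamic preserves the lower bound.

**Corollary 14.** *Let $V$ be the Smith field, let $V'$ be the normal-form replicator or logit field, and fix $\mu\in(0,1]$. Then* OUTCOME$(\mu V+(1-\mu)V')$ *is EXPSPACE-hard.*

*Proof.* Append $\log_2Q$ further idle bits to every block of both players, and let $q_b$ be the choice of the block $\top_b$. The field $V'$ has norm $O(1)$, since payoffs are bounded. Summing over the new bits maps a $\delta$-trajectory of the hybrid to a curve in the original game with $\dot\pi=\mu QV(\pi)+O(1)$. For a sufficiently large $Q=O(1/\delta)$, rescaling time by $\mu Q$ makes this curve a $\delta$-trajectory of $V$. $\square$

The EXPSPACE-hardness of the Smith dynamic does not depend on two of our conventions. First, dividing each player's rates by her number of plans can be undone by rescaling her utilities. Second, payoff-equivalent plans can be removed. Add $\chi2^{-l}$ to both utilities at the $l$-th leaf, for a sufficiently small $\chi=2^{-O(n)}$. Distinct plans reach distinct sets of leaves, so no two remain payoff-equivalent. The Smith field changes by at most $\delta/2$, so Theorem 4(a) and (b) still apply to $\delta/2$-trajectories.

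### Dynamics that descend to the sequence form

For comparison, we adapt the usual PSPACE upper bound for robust systems to noise that acts on the normal form.

**Theorem 15.** *Suppose that $V$ satisfies (8) and that $\Phi V(\pi)=W(\Phi\pi)$ for all $\pi$, where $W$ can be computed to $B$ bits in space $\mathrm{poly}(|\Gamma|,B)$. Then* OUTCOME$(V)$ *is in PSPACE. This applies to BNN and to the logit dynamic with a fixed rational temperature.*

*Proof.* We follow the polygon in the proof of Theorem 11(c), but store only $x=\Phi\pi$. The exact Euler step $\pi'=\pi+\xi V(\pi)$ has image $x'=x+\xi W(x)$.

Put $\beta=\xi\delta/8$. All entries of $\Phi\pi^\circ$ are at least $1/|P|$. Round $(1-\beta)x'+\beta\Phi\pi^\circ$ to a vector $\tilde x$ with polynomially many bits and entrywise error at most $\beta/|P|$. We preserve the sequence-form equations by working down the tree and using each equation to determine the last action at its information set.

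The vector $(\tilde x-(1-\beta)x')/\beta$ is nonnegative and satisfies these equations, so it equals $\Phi\pi''$ for some profile $\pi''$. Hence $\tilde x$ is the image of $(1-\beta)\pi'+\beta\pi''$, which is within $4\beta=\xi\delta/2$ of $\pi'$. The stored vectors are thus the images of the vertices of a $\delta$-trajectory, and they reveal $b$.

Logit and BNN both have the form $\dot\pi_1(p)=G_p-\pi_1(p)\sum_{p'}G_{p'}$. Here $G_p$ is the logit choice probability or the positive part of the excess payoff of $p$, respectively. In both cases $G_p$ depends only on $p$ and $\Phi\pi$, and (8) holds. The field $W$ can be evaluated in polynomial space by enumerating the plans. $\square$

Our games use sequences of length two: the first action selects a block and the second names a bit. This suggests the following question.

**Question 16.** *Is* OUTCOME *still EXPSPACE-hard for the Smith dynamic when all sequences have length one, or when a two-player game has no move of Nature?*

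## Conclusions and future work

We have shown that a population following the Smith dynamic can store, read and rewrite exponentially many bits under persistent, exponentially small noise, although its opponent sees only the sequence form. The outcome of the dynamic in two-player games with Nature is therefore EXPSPACE-complete, and any simulation with error $1/5$ needs a fixed power of the number of plans in memory. The same lower bound holds for every pairwise comparison dynamic of finite type. Logit and BNN stay within polynomial space on noise-robust instances.

Besides Question 16, it remains to find the best exponent in Theorem 11(a), since our upper bound is linear in $|P|$ and our constant $c$ is small. Our construction also uses general-sum payoffs. We do not know how much memory is needed to track the Smith dynamic in zero-sum or common-payoff games.
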